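\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newcommand{\scr}{\mathcal}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathbb G}
\newcommand{\done}{\hfill\rule{.08in}{.08in}}

\title{Fully Resilient Distributed Optimization\\ in Polynomial Time in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies exact distributed convex optimization with up to $\beta$ Byzantine agents when the optimal set has nonempty interior. A deterministic subgradient-based algorithm is given that needs only $2\beta$-redundant objectives and a known $(2\beta+1)$-connected graph. Both conditions are minimal, and neither involves the dimension. Every normal agent finds an optimal point at a cost polynomial in the dimension and in the numbers of normal and Byzantine agents. A version for anonymous agents works on every $(\beta,\beta)$-resilient directed graph with matching objective redundancy, at a cost polynomial in the dimension. Without the interior, every algorithm needs exponentially many subgradients, in anonymous networks even against a single Byzantine agent.
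\end{abstract}

\section{Introduction}

In distributed optimization, $n$ agents minimize the sum of their private convex functions on $\R^d$ by exchanging messages over a graph \cite{nedic}. Suppose that up to $\beta$ of them are Byzantine, so that they may lie, collude, and tell different neighbors different things \cite{lamport}. Most algorithms for this setting reach a neighborhood of the solution or minimize a reweighted objective \cite{su,sundaram,kuwa}. An algorithm is \emph{fully resilient} if the normal agents solve the original problem.

Gupta and Vaidya \cite{gv} showed that, given a trusted server, full resilience is possible exactly when the objectives are $2\beta$-redundant. Their algorithm collects complete descriptions of the functions and searches over exponentially many subsets of agents. Efficient filters exist for complete graphs \cite{gdv,acc22}, but the fraction of faults they tolerate depends on a condition number or a regularity constant. Liu and Vaidya \cite{lv} found dimension-independent graph conditions for the related problem of set intersection, in which agents exchange entire sets. A more recent approach identifies Byzantine agents statistically \cite{zhang}, and so relies on a model of the data.

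Our starting point is the work of Zhu, Lin, Velasquez and Liu \cite{zlvl}. Assuming that the optimal set has nonempty interior, they obtained full resilience on non-complete graphs. Their graphs must be $(\beta,d\beta)$-resilient, which forces every agent to have more than $(d+1)\beta$ neighbors. The objective redundancy they need also grows with $d$, and each update intersects exponentially many convex hulls. They asked for a fully resilient algorithm for high dimensions, for a convergence rate for the whole objective of the normal agents, and for a relaxation of the interior assumption.

We answer the first two questions and show that the third conflicts with the first. With the interior assumption, the minimal redundancy $2\beta$ suffices for a polynomial-time algorithm on every known graph on which the problem is solvable at that redundancy (Theorem~\ref{thm:main} and Proposition~\ref{prop:necessary}). The objective error becomes zero in finite time. We know of no earlier polynomial-time algorithm at minimal redundancy for black-box multivariate objectives that does not restrict their conditioning. In the anonymous model of \cite{zlvl}, the quantity $d\beta$ can be replaced by $\beta$ in both hypotheses of their main theorem. The cost is then polynomial in $d$ on every graph, and also polynomial in $n$ on good expanders (Theorem~\ref{thm:anon} and Corollary~\ref{cor:expander}). Without the interior assumption, the complexity is exponential in both models (Theorem~\ref{thm:lower}).

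The algorithm combines two ideas. The first is geometric. Redundancy says that a non-optimal point is rejected by many agents. We show that, if the optimal set has an interior, then many agents reject it \emph{by one and the same hyperplane} (Lemma~\ref{le:shared}). No agent knows which of its hyperplanes this is, or who else has it.

The second idea makes it unnecessary to find that hyperplane. We feed the agents' sets of minimizers into a short monotone formula for ``all but $\beta$'', reading AND as intersection and OR as convex hull of the union. Evaluating formulas on convex sets in this way is due to Fiorini, Huynh and Weltge \cite{fhw}, who used it in integer programming, building on Balas \cite{balas} and Hrube\v s \cite{hrubes}. Short formulas for threshold functions are due to \cite{aks,valiant}. In our setting the resulting convex program has a solution that vanishes on every block of variables that a Byzantine agent is asked about. No cut that such an agent is allowed to make can remove this solution, so the ellipsoid method succeeds without ever identifying a fault.

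\section{Problem Formulation}

The agents are the vertices of a directed graph $\G=(\scr V,\scr E)$ with $|\scr V|=n$. If $(j,i)\in\scr E$, then $j$ is a neighbor of $i$ and can send it a message in each synchronous round. The graph is undirected if $\scr E$ is symmetric. An unknown set $\scr F$ of at most $\beta$ agents is Byzantine, where $\beta\ge1$ and $n\ge2\beta+1$.\footnote{The model of \cite{zlvl} bounds the number of Byzantine neighbors of each agent, but the analysis there uses $|\scr F|\le\beta$; see the proof of its Lemma~7.} These agents may know everything about the execution. The normal agents form the set $\scr H=\scr V\setminus\scr F$, which induces the subgraph $\G_{\scr H}$.

We distinguish two models. In a \emph{labeled} network, every agent knows $\G$, its own label and the labels of its neighbors. In an \emph{anonymous} network, as in \cite{zlvl}, all agents run the same program, and each has only an arbitrary local numbering of its links.

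Agent $i$ has a convex function $f_i:\R^d\to\R$. It accesses $f_i$ through an oracle that returns the value and a subgradient at a given point. Write
\[
\scr X_i=\argmin_x f_i(x),\qquad \scr X^*=\argmin_x\sum_{i\in\scr V}f_i(x),\qquad f_{\scr H}=\sum_{i\in\scr H}f_i .
\]
The \emph{cost} of an algorithm is the number of rounds plus the numbers of oracle calls, transmitted real numbers and operations of all normal agents. Operations are exact real arithmetic, comparisons and square roots. All norms are Euclidean and all balls are closed.

\begin{assumption}\label{a:interior}
$\scr X^*$ contains a ball of radius $\rho>0$ and lies in the ball of radius $R$ about the origin.
\end{assumption}

This is the assumption of \cite{zlvl} that $\scr X^*$ is bounded and has nonempty interior, with names given to the two radii. The agents know $n,\beta,d,\rho$ and $R$. They do not know the center $z$ of the inner ball. We denote by $x^*$ the point of least norm in $\scr X^*$. No bound on the subgradients is assumed.

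\subsection{Redundancy}

We use the two notions of redundancy of \cite{zlvl}. The first goes back to \cite{gv}.

\begin{definition}
The network is $k$-redundant, $0\le k<n$, if $\argmin_x\sum_{i\in\scr S}f_i(x)$ is the same for all $\scr S\subset\scr V$ with $|\scr S|=n-k$.
\end{definition}

A $k$-redundant network is $k'$-redundant for all $k'\le k$ \cite[Corollary~2]{zlvl}. The next lemma combines Corollaries~1 and~3 of \cite{zlvl}.

\begin{lemma}\label{le:common}
Under Assumption~\ref{a:interior}, let the network be $k$-redundant with $k\ge1$. Then for every $\scr S\subset\scr V$ with $|\scr S|\ge n-k$,
\[
\argmin_x\sum_{i\in\scr S}f_i(x)=\bigcap_{i\in\scr S}\scr X_i=\scr X^*.
\]
\end{lemma}

Thus $\scr X^*$ is also the set of minimizers of $f_{\scr H}$ when $k\ge\beta$. Moreover, a point outside $\scr X^*$ lies outside at least $k+1$ of the sets $\scr X_i$. In fact it lies outside the convex hull of $k+1$ of them.

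\begin{lemma}\label{le:shared}
Under the hypotheses of Lemma~\ref{le:common}, for every $x\notin\scr X^*$ there are a unit vector $u$, a number $b\in[-R,R]$ and a set $\scr A$ of at least $k+1$ agents such that
\[
u^\top x>b\qquad\text{and}\qquad \scr X_i\subset\{y:u^\top y\le b\}\quad\text{for all }i\in\scr A.
\]
\end{lemma}

{\bf Proof of Lemma \ref{le:shared}:}
Let $\gamma(y)=\inf\{t>0:z+y/t\in\scr X^*\}$ be the gauge of $\scr X^*$ about $z$, and let $\gamma_i$ be that of $\scr X_i$. These functions are convex and positively homogeneous, and $0\le\gamma_i(y)\le\gamma(y)\le\|y\|/\rho$. Since the sets are closed, $z+y\in\scr X_i$ if and only if $\gamma_i(y)\le1$, and likewise for $\scr X^*$. In particular, $\gamma(x-z)>1$.

A finite convex function is differentiable on a dense set \cite[Theorem~25.5]{rock}. Choose a point $y$ of differentiability of $\gamma$ so close to $x-z$ that
\begin{equation}\label{eq:close}
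\gamma(y)-\|x-z-y\|/\rho>1,
\end{equation}
and put $p=\nabla\gamma(y)$. Then $p^\top y=\gamma(y)$ and $\|p\|\le1/\rho$.

Let $\scr A=\{i:\gamma_i(y)=\gamma(y)\}$. For $t$ slightly less than $\gamma(y)$, the point $z+y/t$ lies in $\scr X_i$ for every $i\notin\scr A$, but not in $\scr X^*$. Lemma~\ref{le:common} therefore gives $|\scr A|\ge k+1$.

Fix $i\in\scr A$. Since $\gamma_i\le\gamma$ with equality at $y$, any subgradient of $\gamma_i$ at $y$ is a subgradient of $\gamma$ at $y$, and so equals $p$. Hence $\gamma_i(v)\ge\gamma(y)+p^\top(v-y)=p^\top v$ for all $v$. It follows that $\scr X_i$ lies in the halfspace $\{z+v:p^\top v\le1\}$. By \eqref{eq:close}, $p^\top(x-z)>1$, so $x$ is outside this halfspace. Its boundary contains the point $z+y/\gamma(y)$ of $\scr X^*$. Normalizing $p$ thus gives $u$ and $b$ with $|b|\le R$.
\done

We turn to the graph. It is \emph{$(2\beta+1)$-connected} if it remains strongly connected whenever at most $2\beta$ vertices are deleted. A \emph{root} of a graph is a vertex from which every vertex can be reached.

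\begin{definition}
An $(r,s)$-reduced graph of $\G$ is obtained by deleting $r$ vertices and then up to $s$ incoming edges at each remaining vertex. Let $\kappa_{r,s}(\G)$ be the least number of roots of such a graph. Then $\G$ is $(r,s)$-resilient if $\kappa_{r,s}(\G)\ge1$.
\end{definition}

For $r=s=\beta$ this is the condition for iterative scalar Byzantine consensus \cite{vtl}. We also need to measure how fast information travels, for which we use the rule of certified propagation \cite{koo}. Given $\scr F$ and $\scr A\subset\scr H$, let $\scr A^0=\scr A$. Obtain $\scr A^{t+1}$ from $\scr A^t$ by adding every agent of $\scr H$ with at least $\beta+1$ neighbors in $\scr A^t$. We say that $\scr A$ \emph{spreads in $h$ steps} if $\scr A^h=\scr H$.

\begin{definition}\label{def:depth}
The $k$-depth of $\G$ is the least $h\ge1$ such that, for every $\scr F$ with $|\scr F|\le\beta$,
\begin{itemize}
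\item[(i)] every $\scr A\subset\scr H$ with $|\scr A|>k-|\scr F|$ spreads in $h$ steps, and
\item[(ii)] every root of $\G_{\scr H}$ has a path of length at most $h$ in $\G_{\scr H}$ to every other root.
\end{itemize}
\end{definition}

\begin{lemma}\label{le:graph}
Let $\G$ be $(\beta,\beta)$-resilient and let $k\ge n-\kappa_{\beta,\beta}(\G)$.
\begin{itemize}
\item[(a)] $\G_{\scr H}$ has a root, its set of roots spreads in $n$ steps, and the $k$-depth of $\G$ is at most $n$.
\item[(b)] Every agent has at least $2\beta+1$ neighbors, and $k\ge2\beta$. If $\G$ is undirected, then it is $(2\beta+1)$-connected.
\end{itemize}
\end{lemma}

{\bf Proof of Lemma \ref{le:graph}:}
Given $\scr F$, call a nonempty set $\scr C\subset\scr H$ \emph{shielded} if each of its members has at most $\beta$ neighbors in $\scr H\setminus\scr C$. Let $\scr C,\scr C'$ be shielded. Delete $\beta$ vertices, including all of $\scr F$ but sparing a member of $\scr C$ and a member of $\scr C'$. Then delete the edges entering $\scr C$ from outside. All roots of this reduced graph lie in $\scr C$, so $|\scr C|\ge n-k$. If $\scr C'$ were disjoint from $\scr C$, also deleting the edges entering $\scr C'$ would leave no root. So any two shielded sets intersect.

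(a) A strongly connected component of $\G_{\scr H}$ with no entering edge is shielded. Hence there is only one, and it is the set of roots. For any $\scr A$, the set $\scr H\setminus\scr A^n$ is empty or shielded, and it is disjoint from $\scr A$. It must be empty if $\scr A$ is the set of roots. It must also be empty if $|\scr A|>k-|\scr F|$, since it then has fewer than $n-k$ members.

(b) If $i$ had at most $2\beta$ neighbors, then for a suitable $\scr F$ among them both $\{i\}$ and $\scr H\setminus\{i\}$ would be shielded. Deleting $\beta$ vertices and all edges leaving $\beta$ others leaves at most $n-2\beta$ roots, so $k\ge2\beta$. Finally, suppose that a set $\scr Z$ of at most $2\beta$ vertices separates an undirected $\G$. Take $\scr F\subset\scr Z$ of size $\min\{\beta,|\scr Z|\}$. Then two components of $\G-\scr Z$ are disjoint shielded sets, which is impossible.
\done

\section{Algorithm}

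We first introduce the space in which the algorithm works.

A \emph{formula} $\Phi$ is a binary tree whose inner nodes are marked $\wedge$ or $\vee$. Truth values at the leaves determine a truth value at the top node. A set $\scr S$ of leaves \emph{satisfies} $\Phi$ if $\Phi$ is true when exactly the leaves in $\scr S$ are true. It \emph{blocks} $\Phi$ if $\Phi$ is false when exactly the leaves in $\scr S$ are false.

Ajtai, Koml\'os and Szemer\'edi \cite{aks} construct, in polynomial time, sorting networks on $m$ inputs with $O(\log m)$ layers. On Boolean inputs a comparator computes $\wedge$ and $\vee$. Unfolding one output wire into a tree gives the following.

\begin{lemma}[\cite{aks}]\label{le:aks}
For $m>\beta$ one can construct in time $m^{O(1)}$ a formula $\Theta_m$ with $m^{O(1)}$ leaves, each carrying one of $m$ Boolean variables, which is true if and only if at most $\beta$ of the variables are false.
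\end{lemma}

Here and below, the constants in $O(\cdot)$ are absolute.

Let $\Phi$ have $N$ leaves. A \emph{lift} assigns a vector $w_\nu=(x_\nu,\lambda_\nu)\in\R^d\times\R$ to each node $\nu$. We require that $\lambda_\nu=1$ at the top node and that, if $\nu$ has children $\nu'$ and $\nu''$,
\begin{equation}\label{eq:lift}
w_\nu=w_{\nu'}=w_{\nu''}\ \text{ at a $\wedge$-node},\qquad w_\nu=w_{\nu'}+w_{\nu''}\ \text{ at a $\vee$-node}.
\end{equation}
We identify a lift with the list $W=(w_e)$ of its leaf vectors, which determines it. The lifts form an affine subspace $\scr L$ of $\R^M$, where $M=N(d+1)$. The vector at the top node is written $(x(W),1)$.

Let $\epsilon\in(0,R]$ be the desired accuracy. In the description and analysis of the algorithm we rescale so that $R=1$, and set
\[
\mu=\frac{\epsilon^2\rho}{8},\qquad \tau=\frac{\mu}{3N\sqrt d},\qquad \delta=\frac{\tau\mu}{12},\qquad T=\Big\lceil 2M(M+1)\ln\frac{3N}{\delta}\Big\rceil+1 .
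\]
An \emph{objection} to $w\in\R^{d+1}$ is a unit vector $c$ with $c^\top w>\delta$. Any agent can check whether a reply is an objection. Each agent plays two roles: it answers queries by the test below, and it runs its own copy of the algorithm.

{\bf Test:} Agent $i$ replies to a vector $w=(x,\lambda)$ as follows.
\begin{enumerate}
\item If $\|w\|\le\tau$, it accepts.
\item Otherwise, if $\|x\|>2\lambda$, it returns $(v,-1)/\sqrt2$, where $v$ is a unit vector with $v^\top x=\|x\|$.
\item Otherwise $\lambda>0$. It puts $y=x/\lambda$ and calls its oracle at the $2d$ points $y\pm\mu\mathbf e_j$, where $\mathbf e_1,\ldots,\mathbf e_d$ is the standard basis. If all the subgradients are zero, it accepts. If not, it scales a nonzero one to a unit vector $g$, and returns $(g,\mu-g^\top y)$ scaled to unit length.\hfill$\Box$
\end{enumerate}

{\bf Algorithm:} The agent keeps an ellipsoid $E$ in $\scr L$. Initially $E$ is the ball of radius $3N$ about the point of least norm in $\scr L$. In each of $T$ iterations, the agent takes the center $W$ of $E$ and requests a reply to $w_e$ for every leaf $e$.
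\begin{enumerate}
\item If the reply at some leaf $e$ is an objection $c$ to $w_e$, it picks one such leaf and sets $\psi(W')=c^\top w'_e$.
\item Otherwise it \emph{records} the point $x=x(W)$ and sets $\psi(W')=x^\top x(W')$.
\end{enumerate}
It then replaces $E$ by the ellipsoid of least volume containing $\{W'\in E:\psi(W')\le\psi(W)\}$. After the last iteration it outputs a recorded point of least norm, or $0$ if there is none.\hfill$\Box$

It remains to say which formula is used and who replies at each leaf.

\emph{Labeled networks.} The formula is $\Theta_n$, and agent $j$ replies at the leaves carrying variable $j$. A message uses the direct edge if there is one. Otherwise it is sent along $2\beta+1$ fixed internally disjoint paths and decoded by majority, as in \cite{dolev}. In a $(2\beta+1)$-connected graph these paths exist by Menger's theorem and can be found in polynomial time.

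\begin{theorem}\label{thm:main}
Under Assumption~\ref{a:interior}, let a labeled network be $2\beta$-redundant and let $\G$ be $(2\beta+1)$-connected. Then, whatever the Byzantine agents do, the output $x_i$ of every normal agent satisfies
\[
x_i\in\scr X^*\qquad\text{and}\qquad\|x_i-x^*\|\le\epsilon .
\]
The cost is at most $(nd)^{O(1)}\log\frac{2R^2}{\rho\epsilon}$.
\end{theorem}

The exponent does not depend on $\beta$, which may be as large as $(n-1)/2$. Already for $\epsilon=R$, every normal agent minimizes $f_{\scr H}$ exactly; $\epsilon$ only controls their agreement. Successive runs with $\epsilon=2^{-2^j}R$, $j=0,1,\ldots$, give states that stay in $\scr X^*$ and converge linearly to $x^*$. On a complete graph no labels are needed, and the algorithm can equally be run by a trusted server.

By Lemma~\ref{le:graph}(b), every undirected instance covered by \cite[Theorem~1]{zlvl} meets the redundancy and connectivity conditions of Theorem~\ref{thm:main}. These conditions cannot be weakened. This is known for differentiable objectives \cite{gv} and for set intersection \cite{lv}, respectively, and we check that it remains true under Assumption~\ref{a:interior}.

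\begin{proposition}\label{prop:necessary}
Let $n\ge2\beta+2$ and $\rho<R/2$. Suppose that $k<2\beta$, or that $k=2\beta$ and $\G$ is not $(2\beta+1)$-connected. Then no algorithm makes all normal agents converge to $\scr X^*$ on every $k$-redundant instance on $\G$ satisfying Assumption~\ref{a:interior}.
\end{proposition}

\emph{Anonymous networks.} The agents are given an upper bound $\Delta$ on the number of neighbors and an upper bound $h$ on the $k$-depth. Let $\Phi_0$ be a single leaf, and let
\[
\Phi_t=(\text{a new leaf})\wedge\Theta_\Delta(\Phi_{t-1},\ldots,\Phi_{t-1}),
\]
where each leaf of $\Theta_\Delta$ is replaced by a fresh copy of $\Phi_{t-1}$. Every leaf has an \emph{address}. The leaf of $\Phi_0$ and the new leaf of $\Phi_t$ have the empty address. A leaf with address $\alpha$ in a copy substituted for variable $p$ receives the address $(p,\alpha)$. For agent $i$, the address $(p_1,p_2,\ldots)$ describes a backward walk: go to the $p_1$th neighbor of $i$, then to the $p_2$th neighbor of that agent, and so on. The algorithm uses $\Phi_h$, which has $\Delta^{O(h)}$ leaves.

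To \emph{flood} items of a prescribed length, each agent keeps a table indexed by the addresses of length at most $h$, with its own item at the empty address. For $h$ rounds it sends out its table, and copies entry $\alpha$ of the table of its $p$th neighbor to its own entry $(p,\alpha)$. Missing or malformed entries are left blank. In each iteration the agents first flood their current lifts. Each agent then tests all leaf vectors in its table and floods the list of these vectors with its replies. The reply at leaf $e$ is the one listed for $w_e$ at the address of $e$. If there is none, the leaf counts as accepting.

After the algorithm, the agents treat each coordinate of their outputs in a \emph{final phase}. For $n$ rounds, each agent replaces its value by the maximum of that value and the $(\beta+1)$th largest value received. For $n$ more rounds, it takes the minimum of its value and the $(\beta+1)$th smallest value received. Missing values count as $0$.

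\begin{theorem}\label{thm:anon}
Under Assumption~\ref{a:interior}, let $\G$ be $(\beta,\beta)$-resilient and let an anonymous network on $\G$ be $k$-redundant with $k\ge n-\kappa_{\beta,\beta}(\G)$. Run the algorithm with accuracy $\epsilon/\sqrt d$. Then every normal agent ends within distance $\epsilon$ of $x^*$, at cost at most
\[
\Delta^{O(h)}(nd)^{O(1)}\log\frac{2R^2}{\rho\epsilon}.
\]
One can always take $h=n$. If $\G$ is undirected, the final phase can be omitted, and the outputs then lie in $\scr X^*$.
\end{theorem}

Since $\kappa_{\beta,d\beta}(\G)\le\kappa_{\beta,\beta}(\G)$, this covers every instance of \cite[Theorem~1]{zlvl}. The hypotheses that result needs for $d=1$ now suffice in all dimensions. The cost can be fully polynomial even when the degree is independent of $n$ and $d$.

\begin{corollary}\label{cor:expander}
Let $\G$ be undirected and $\Delta$-regular with $\Delta\ge\max\{1024,4\beta\}$, and let all its adjacency eigenvalues except the largest have modulus at most $2\sqrt\Delta$. Under Assumption~\ref{a:interior}, if the network is $k$-redundant with $k\ge n/2+\beta$, then Theorem~\ref{thm:anon} applies with cost $(nd)^{O(1)}\log\frac{2R^2}{\rho\epsilon}$.
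\end{corollary}

Our last theorem shows that the interior of $\scr X^*$ is what makes these bounds possible. Call an instance \emph{regular} if all $f_i$ are nonnegative, have $2$-Lipschitz gradients and vanish at a common point $x^*$ with $\|x^*\|\le\sqrt d$, and if
\[
f_{\scr H}(x)\ge\frac{\|x-x^*\|^2}{8d}\qquad\text{for all }x.
\]
An algorithm \emph{solves} the instance if, against every Byzantine strategy, with probability at least $1/2$ all normal agents output points within distance $1/2$ of $x^*$. Reaching $f_{\scr H}\le1/(32d)$ would be enough for this.

\begin{theorem}\label{thm:lower}
Consider randomized algorithms with unlimited computation and communication, in which each agent makes at most $J$ oracle calls.
\begin{itemize}
\item[(a)] Let $d\ge8\beta$ and $n=10\beta+1$. Solving all regular $2\beta$-redundant instances on the labeled complete graph requires $J\ge2^\beta/(4n)$.
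\item[(b)] Let $s\ge\beta$ and $L=\lfloor d/(2\lceil s/\beta\rceil+6)\rfloor\ge1$. There are an undirected $(\beta,s)$-resilient graph $\G$ with $n\le2d\beta$ and a number $k\ge n-\kappa_{\beta,s}(\G)$ such that $\G$ has $k$-depth at most $3$, and solving all regular $k$-redundant instances on $\G$ anonymously requires $J\ge2^L/(4n)$.
\end{itemize}
\end{theorem}

Under Assumption~\ref{a:interior}, Theorems~\ref{thm:main} and~\ref{thm:anon} have polynomial cost on these same graphs with the same redundancy. For $\beta=s=1$, part (b) says that one Byzantine agent forces $2^{\Omega(d)}$ oracle calls. In general it says that, without Assumption~\ref{a:interior}, an anonymous algorithm can be polynomial on all $(\beta,s)$-resilient, $(n-\kappa_{\beta,s})$-redundant networks only if $s=\Omega(d\beta/\log(2d\beta))$. The factor $d$ in the graph condition of \cite{zlvl} is then unavoidable, up to a logarithm.

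\section{Analysis}

We first analyze a single copy of the algorithm, then the two ways of communicating, and finally the lower bounds.

\subsection{Lifts and Tests}

The first lemma expresses, in terms of lifts, the two tree inductions used in \cite{fhw}.

\begin{lemma}\label{le:lift}
Let $\scr S$ be a set of leaves of $\Phi$.
\begin{itemize}
\item[(a)] If $\scr S$ satisfies $\Phi$, then for every $y\in\R^d$ there is a lift $W$ with $x(W)=y$ such that $w_e\in\{0,(y,1)\}$ for $e\in\scr S$ and $w_e=0$ for $e\notin\scr S$.
\item[(b)] If $\scr S$ blocks $\Phi$, then there is $\scr S'\subset\scr S$ such that $(x(W),1)=\sum_{e\in\scr S'}w_e$ for every lift $W$.
\end{itemize}
\end{lemma}

{\bf Proof of Lemma \ref{le:lift}:}
(a) Make exactly the leaves in $\scr S$ true. Select the top node, both children of each selected $\wedge$-node, and one true child of each selected $\vee$-node. All selected nodes are true. Assign $(y,1)$ to them and $0$ to all other nodes. Then \eqref{eq:lift} holds.

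(b) Make exactly the leaves in $\scr S$ false. By induction from the leaves, the vector at each false node is the sum of the vectors at a fixed set of false leaves below it. Indeed, a false $\wedge$-node has a false child with the same vector. A false $\vee$-node has two false children, whose subtrees are disjoint and whose vectors add up to its own.
\done

Taking all leaves as $\scr S$ shows that $W\mapsto x(W)$ maps $\scr L$ onto $\R^d$, and that
\begin{equation}\label{eq:lip}
\|x(W)-x(W')\|\le\sqrt N\,\|W-W'\|.
\end{equation}

\begin{lemma}\label{le:test}
Suppose that $\scr X^*\subset\scr X_i$ and that agent $i$ tests $w=(x,\lambda)$.
\begin{itemize}
\item[(a)] If the test returns $c$, then $c$ is an objection to $w$. Moreover, $c^\top(z',1)\le0$ whenever the ball of radius $2\mu$ about $z'$ lies in $\scr X^*$.
\item[(b)] If the test accepts, and $\scr X_i\subset\{y:u^\top y\le b\}$ with $\|u\|=1$ and $|b|\le1$, then
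\[
u^\top x-\big(b-\mu/\sqrt d\big)\lambda\le3\tau .
\]
\end{itemize}
\end{lemma}

{\bf Proof of Lemma \ref{le:test}:}
(a) In case 2 of the test, $\|w\|\le\|x\|+|\lambda|\le3(\|x\|-\lambda)$. Hence $c^\top w=(\|x\|-\lambda)/\sqrt2>\tau/5>\delta$. Also $v^\top z'-1\le0$, because $\|z'\|\le1$.

In case 3, $\|y\|\le2$ and $\lambda\ge\|w\|/3>\tau/3$. The vector $(g,\mu-g^\top y)$ has norm at most $4$, and its inner product with $w$ is $\lambda\mu$. Hence $c^\top w>\tau\mu/12=\delta$. Let $y'$ be the point at which $g$ was obtained, so that $\|y'-y\|=\mu$. The point $z'+2\mu g$ minimizes $f_i$, so the subgradient inequality gives $g^\top(z'+2\mu g-y')\le0$. Thus $g^\top(z'-y)+\mu\le0$, as claimed.

(b) In case 1, apply the Cauchy--Schwarz inequality; the coefficient vector has norm at most $3$. In case 3, all points $y\pm\mu\mathbf e_j$ lie in $\scr X_i$. Hence $u^\top y+\mu\max_j|u_j|\le b$. Since $\max_j|u_j|\ge1/\sqrt d$ and $\lambda>0$, the left side of the claim is at most $0$.
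\done

\subsection{Convergence}

Fix a normal agent and consider its copy of the algorithm. Suppose that some leaves are designated \emph{reliable}, and that each reliable leaf either always accepts or is always answered by the test of a fixed normal agent. Replies at the other leaves are arbitrary. They need not be consistent with any convex function, or with one another.

\begin{proposition}\label{prop:core}
Under Assumption~\ref{a:interior}, let the network be $k$-redundant with $k\ge1$. Suppose that
\begin{itemize}
\item[(C1)] the reliable leaves satisfy $\Phi$, and
\item[(C2)] for every $\scr A\subset\scr V$ with $|\scr A|\ge k+1$, the reliable leaves answered by agents of $\scr A$ block $\Phi$.
\end{itemize}
Then the output $\hat x$ lies in $\scr X^*$, and $\|\hat x-x^*\|\le\epsilon$.
\end{proposition}

{\bf Proof of Proposition \ref{prop:core}:}
We first show that every recorded point is optimal. Suppose that $x=x(W)\notin\scr X^*$ is recorded, and take $u,b,\scr A$ from Lemma~\ref{le:shared}. By (C2) and Lemma~\ref{le:lift}(b), $(x,1)=\sum_{e\in\scr S'}w_e$, where each leaf in $\scr S'$ is answered by the test of an agent in $\scr A$. There was no objection, so all these tests accepted, by Lemma~\ref{le:test}(a). Summing the inequality of Lemma~\ref{le:test}(b) over $\scr S'$ gives
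\[
u^\top x-b+\mu/\sqrt d\le3N\tau=\mu/\sqrt d .
\]
This contradicts $u^\top x>b$.

Next we find a ball that no objection can cut. Let $\theta=\epsilon^2/4$ and $z'=(1-\theta)x^*+\theta z$. By convexity, $\scr X^*$ contains the ball of radius $\theta\rho=2\mu$ about $z'$. By (C1) and Lemma~\ref{le:lift}(a), there is a lift $W^*$ with $x(W^*)=z'$ whose leaf vectors are $0$ or $(z',1)$, and are $0$ at all unreliable leaves. Let
\[
\scr B=\{W'\in\scr L:\|W'-W^*\|\le\delta\}.
\]
The distance from $W^*$ to the point of least norm in $\scr L$ is at most $\|W^*\|\le\sqrt{2N}$. So $\scr B$ lies in the initial ellipsoid.

Suppose that an objection $c$ at leaf $e$ is used in an iteration with center $W$. Then $c^\top w_e^*\le0$. This is trivial if $w_e^*=0$. Otherwise $e$ is reliable, and Lemma~\ref{le:test}(a) applies. Consequently,
\[
\psi(W')=c^\top w'_e\le\delta<c^\top w_e=\psi(W)\qquad\text{for all }W'\in\scr B .
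\]
Thus every objection, whoever made it, gives a nonconstant $\psi$ and retains $\scr B$.

If the point $0$ is ever recorded, then $\hat x=x^*=0$ and we are done. Otherwise $\psi$ is nonconstant on $\scr L$ in every iteration, since $x(\cdot)$ is onto. Let $m=\dim\scr L$, so that $1\le m\le M$. The least ellipsoid containing half of an $m$-dimensional ellipsoid has at most $\exp(-1/(2m+2))$ times its volume, and is computed with $O(m^2)$ operations \cite[Chapter~3]{gls}. By the choice of $T$, the final ellipsoid has smaller volume than $\scr B$. Hence some $W'\in\scr B$ is cut off, necessarily in an iteration that records a point $x$. Then $x^\top x(W')>\|x\|^2$, and \eqref{eq:lip} gives
\[
\|\hat x\|\le\|x\|<\|x(W')\|\le\|z'\|+\sqrt N\,\delta\le\|x^*\|+2\theta .
\]
Since $\hat x\in\scr X^*$ and $x^*$ has least norm in this convex set, $(\hat x-x^*)^\top x^*\ge0$. Both points lie in the unit ball, so
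\[
\|\hat x-x^*\|^2\le\|\hat x\|^2-\|x^*\|^2\le4\theta=\epsilon^2 .
\]
This completes the proof.
\done

\subsection{Communication}

The main theorems now follow by checking (C1) and (C2).

{\bf Proof of Theorem \ref{thm:main}:}
At most $\beta$ of $2\beta+1$ internally disjoint paths between two normal agents contain a Byzantine agent. So all messages between normal agents are decoded correctly, and the leaves carrying the variables of normal agents are reliable. Condition (C1) holds because $|\scr F|\le\beta$. Condition (C2) holds with $k=2\beta$ because any $2\beta+1$ agents include $\beta+1$ normal ones. Proposition~\ref{prop:core} therefore applies to every normal agent.

An iteration takes at most $2n$ rounds. In it, an agent tests at most $N$ vectors for each of the $n$ copies of the algorithm, and relays polynomially many messages of prescribed length. Anything beyond this is discarded. Since $N=n^{O(1)}$, an iteration costs $(nd)^{O(1)}$. In the original scale, $T\le(nd)^{O(1)}\log\frac{2R^2}{\rho\epsilon}$.
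\done

{\bf Proof of Theorem \ref{thm:anon}:}
First let $i$ be a root of $\G_{\scr H}$. Designate a leaf as reliable if the backward walk from $i$ given by its address meets only normal agents. If the walk breaks off because some agent has too few neighbors, the table entry is blank and the leaf always accepts. Otherwise the walk ends at a normal agent $j$ that has a path to $i$ in $\G_{\scr H}$, so $j$ is also a root. By Definition~\ref{def:depth}(ii), the first flooding brings the lift of $i$ to $j$ unchanged. The second brings the replies of $j$ back along the walk. So this leaf is always answered by the test of $j$.

Let $|\scr A|\ge k+1$. Consider a copy of $\Phi_t$ inside $\Phi_h$ whose address leads through normal agents to a normal agent $j$. We claim that
\begin{itemize}
\item its reliable leaves satisfy it, and
\item if $j\in(\scr A\cap\scr H)^t$, its reliable leaves answered by agents of $\scr A$ block it.
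\end{itemize}
Both claims are clear for $t=0$, and we proceed by induction. For the first, the new leaf is reliable. The copies of $\Phi_{t-1}$ belonging to normal neighbors of $j$ are satisfied by induction. Those belonging to absent neighbors have only reliable leaves. So at most $\beta$ variables of $\Theta_\Delta$ are false. For the second, if $j\in\scr A$ then the new leaf is false. If $j\notin\scr A$, then $j$ has $\beta+1$ neighbors in $(\scr A\cap\scr H)^{t-1}$, and by induction $\beta+1$ variables of $\Theta_\Delta$ are false.

Since $|\scr A\cap\scr H|>k-|\scr F|$, Definition~\ref{def:depth}(i) gives $i\in(\scr A\cap\scr H)^h$. So (C1) and (C2) hold. By Proposition~\ref{prop:core}, every root obtains a point of $\scr X^*$ within $\epsilon/\sqrt d$ of $x^*$. If $\G$ is undirected, all normal agents are roots by Lemma~\ref{le:graph}(a), and no more is needed.

For the final phase, fix a coordinate. Let $[a,b]$ be the interval of radius $\epsilon/\sqrt d$ about that coordinate of $x^*$. The roots start in $[a,b]$. In the first $n$ rounds, values do not decrease. The $(\beta+1)$th largest value received is at most the value of some normal neighbor, and normal neighbors of roots are roots. So the roots stay in $[a,b]$. An agent with $\beta+1$ normal neighbors of value at least $a$ acquires a value at least $a$. Since the set of roots spreads in $n$ steps, all normal values are at least $a$ after $n$ rounds.

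In the next $n$ rounds, values do not increase. They stay at least $a$, because the $(\beta+1)$th smallest value received is at least the value of some normal neighbor. The property of being at most $b$ spreads from the roots as before. Hence all normal values end in $[a,b]$, which gives the distance bound $\epsilon$.

Finally, $N$ and the number of addresses are $\Delta^{O(h)}$, and each table holds $\Delta^{O(h)}d$ real numbers. The cost bound follows from the definition of $T$. By Lemma~\ref{le:graph}(a), $h=n$ is admissible.
\done

{\bf Proof of Corollary \ref{cor:expander}:}
Let $\scr A\subset\scr H$ with $|\scr A|\ge3n/8$, and put $\scr S_t=\scr V\setminus\scr A^t$. Let $D_v$ be the number of neighbors of $v$ in $\scr S_t$. The eigenvalue bound gives
\[
\sum_{v\in\scr V}\big(D_v-\Delta|\scr S_t|/n\big)^2\le4\Delta|\scr S_t| .
\]
A normal agent $v\in\scr S_{t+1}$ has $D_v\ge\Delta-\beta\ge3\Delta/4$, whereas $\Delta|\scr S_t|/n\le5\Delta/8$. Hence $|\scr S_{t+1}|\le\beta+256|\scr S_t|/\Delta$. Since $256/\Delta\le\Delta^{-1/5}\le1/4$, we have $|\scr S_t|\le2\beta+1<3\Delta/4$ for $t=\lceil5\log_\Delta n\rceil$. So $\scr A$ spreads in $t+1$ steps.

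It follows that every shielded set misses fewer than $3n/8$ normal agents. So does every ball of radius $t+1$ in $\G_{\scr H}$. As $|\scr H|\ge3n/4$, any two shielded sets intersect, and so do any two such balls. Strongly connected components of a $(\beta,\beta)$-reduced graph with no entering edge are shielded. Thus $\G$ is $(\beta,\beta)$-resilient, $n-\kappa_{\beta,\beta}(\G)<3n/8+\beta\le k$, and the $k$-depth is at most $h=2t+2$. Finally, $\Delta^h\le n^{10}\Delta^4\le n^{14}$.
\done

\subsection{Lower Bounds}

Proposition~\ref{prop:necessary} is proved by a scenario argument in the manner of \cite{flm}.

{\bf Proof of Proposition \ref{prop:necessary}:}
In either case there are a set $\scr Z$ of $2\beta$ agents and an agent $v\notin\scr Z$ such that the set $\scr C$ of agents with a path to $v$ in $\G-\scr Z$, including $v$, has fewer than $n-k$ members. Let $\scr O=\scr V\setminus(\scr C\cup\scr Z)$, and note that no edge leads from $\scr O$ to $\scr C$. Split $\scr Z$ into sets $\scr Z_0,\scr Z_1$ of size $\beta$. Take disjoint balls $B_0,B_1$ of radius $\rho$ within distance $R$ of the origin. In instance $a\in\{0,1\}$, let $f_i=0$ for $i\in\scr C$ and $f_i=\dist(\cdot,B_a)$ otherwise. This instance is $k$-redundant with $\scr X^*=B_a$.

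Run the algorithm on a system consisting of $\scr C$, $\scr Z$ and two copies $\scr O_0,\scr O_1$ of $\scr O$. The agents of $\scr Z_a\cup\scr O_a$ have the objectives of instance $a$, and receive their messages from $\scr O$ from the copy $\scr O_a$. Messages from $\scr C\cup\scr Z$ to $\scr O$ go to both copies. For each $a$, the agents of $\scr C\cup\scr Z_a\cup\scr O_a$ see an execution on instance $a$ in which $\scr Z_{1-a}$ is Byzantine. So $v$ would have to converge to both $B_0$ and $B_1$.
\done

For Theorem~\ref{thm:lower} we hide the solution at a vertex of a product of simplices. Let $Q\ge8$ be even and let $QL\le d$. Index $QL$ of the coordinates by pairs $(\ell,a)$ with $1\le\ell\le L$ and $1\le a\le Q$. Let $P$ be the set of points whose blocks $x_\ell=(x_{\ell,1},\ldots,x_{\ell,Q})$ are probability vectors and whose other coordinates vanish. For $\sigma\in\{1,\ldots,Q\}^L$, let $z_\sigma$ be the vertex of $P$ with ones at the coordinates $(\ell,\sigma_\ell)$. We call $(\ell,a)$ an \emph{off-coordinate} if $a\ne\sigma_\ell$. With $H$ denoting Shannon entropy in natural units, define the compact convex sets
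\[
K=\Big\{x\in P:\sum_{\ell=1}^LH(x_\ell)\ge L\ln\frac Q2\Big\},\qquad K_\sigma=\conv\big(K\cup\{z_\sigma\}\big).
\]

\begin{lemma}\label{le:hide}
These sets have the following properties.
\begin{itemize}
\item[(a)] Every point of $K_\sigma$ other than $z_\sigma$ has at least $(Q/2-1)L$ nonzero off-coordinates.
\item[(b)] For each $x\in\R^d$, the functions $\dist^2(\cdot,K_\sigma)$ and $\dist^2(\cdot,K)$ have the same value and gradient at $x$ for all but a fraction at most $2^{-L}$ of the $\sigma$.
\item[(c)] For all $x$ and $\sigma$, $\ \dist^2(x,K_\sigma)+\sum_\ell\sum_{a\ne\sigma_\ell}x_{\ell,a}^2\ge\|x-z_\sigma\|^2/(8Q)$.
\end{itemize}
\end{lemma}

{\bf Proof of Lemma \ref{le:hide}:}
(a) If block $\ell$ of a point of $K$ has $m_\ell$ nonzero entries, then $\sum_\ell\ln m_\ell\ge L\ln(Q/2)$. The inequality of arithmetic and geometric means gives $\sum_\ell m_\ell\ge QL/2$. The support of a point of $K_\sigma\setminus\{z_\sigma\}$ contains the support of a point of $K$. At most $L$ members of this support are not off-coordinates.

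(b) Let $p$ be the projection of $x$ on $K$, and let $\Sigma=\{\sigma:(x-p)^\top(z_\sigma-p)>0\}$. For $\sigma\notin\Sigma$, the point $p$ is also the projection of $x$ on $K_\sigma$. Both functions then have value $\|x-p\|^2$ and gradient $2(x-p)$. Suppose that $|\Sigma|\ge(Q/2)^L$, and let $\bar z$ be the average of $z_\sigma$ over $\Sigma$. The blocks of $\bar z$ are the marginals of the uniform distribution on $\Sigma$. Subadditivity of entropy gives $\sum_\ell H(\bar z_\ell)\ge\ln|\Sigma|$, so $\bar z\in K$. But $(x-p)^\top(\bar z-p)>0$, which contradicts the choice of $p$.

(c) Let $p$ be the projection of $x$ on $K_\sigma$, let $\xi=\|x-p\|$, and let $\eta$ be the norm of the vector of off-coordinates of $x$. The off-coordinates of $p$ have norm at most $\xi+\eta$. In each block, $1-p_{\ell,\sigma_\ell}$ is the sum of the $Q-1$ off-coordinates. Hence $\|p-z_\sigma\|^2\le Q(\xi+\eta)^2$, and $\|x-z_\sigma\|^2\le4Q(\xi+\eta)^2\le8Q(\xi^2+\eta^2)$.
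\done

In part (b) of the theorem, each Byzantine agent impersonates many agents, as in a Sybil attack \cite{sybil}.

{\bf Proof of Theorem \ref{thm:lower}:}
In both parts we define a \emph{reference system} consisting of \emph{hubs}, with objective $\dist^2(\cdot,K)$, and \emph{sensors}. A sensor of type $(\ell,a)$ has objective $x_{\ell,a}^2$. In instance $\sigma$, the hubs have objective $\dist^2(\cdot,K_\sigma)$ instead. The sensors of the types $(\ell,\sigma_\ell)$ are replaced by Byzantine agents, whose true objective is $0$ and who simulate the replaced sensors. By Lemma~\ref{le:hide}(c), instance $\sigma$ is regular with $x^*=z_\sigma$.

The instance is $k$-redundant if every $x\ne z_\sigma$ makes more than $k$ objectives positive. If $x\notin K_\sigma$, the objectives of all hubs are positive. If $x\in K_\sigma$, then by Lemma~\ref{le:hide}(a) so are those of the normal sensors of at least $(Q/2-1)L$ types.

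\emph{Construction for (a).} Take $Q=8$ and $L=\beta$, with $2\beta+1$ hubs and one sensor of each type. There are $\beta$ Byzantine agents. Since $(Q/2-1)L=3\beta$, every instance is $2\beta$-redundant.

\emph{Construction for (b).} Put $q=\lceil s/\beta\rceil+1$, $Q=2q+4$ and $k=q\beta L$. For each block $\ell$, the reference system has $q\beta+1$ hubs, and $\beta$ sensors of each type $(\ell,a)$. Any two hubs are adjacent, and each sensor is adjacent to the hubs of its block. In instance $\sigma$, for each $j\le\beta$, merge the $j$th sensors of the types $(1,\sigma_1),\ldots,(L,\sigma_L)$ into one Byzantine agent. This agent is adjacent to all hubs. Every normal agent keeps its degree and its local numbering of links. Up to isomorphism, the resulting graph $\G$ does not depend on $\sigma$. It has
\[
n=L(q\beta+1)+L(Q-1)\beta+\beta
\]
vertices, so $2k<n\le2d\beta$. There are more than $k$ hubs, and $\beta(Q/2-1)L>k$. Thus every instance is $k$-redundant.

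Let $\scr U_\ell$ consist of a hub of block $\ell$ and its neighbors. This set does not depend on the hub chosen, and $\scr U_1,\ldots,\scr U_L$ cover $\scr V$. Let $\scr C$ be a strongly connected component, with no entering edge, of a $(\beta,s)$-reduced graph. Each member of $\scr C$ has at most $\beta+s\le q\beta$ neighbors outside $\scr C$ in $\G$. Every non-hub has more than $q\beta$ hub neighbors, so $\scr C$ contains a hub. Then $\scr C$ misses at most $q\beta$ hubs, and so contains a hub of every block. Hence $|\scr U_\ell\setminus\scr C|\le q\beta$ for all $\ell$, and $|\scr C|\ge n-k>n/2$. So $\scr C$ is unique, $\G$ is $(\beta,s)$-resilient, and $\kappa_{\beta,s}(\G)\ge n-k$.

To bound the depth, take any $\scr F$ with $|\scr F|\le\beta$. Since $q\ge2$, each block has at least $\beta+1$ normal hubs, and $\G_{\scr H}$ has diameter at most $3$. A set $\scr A\subset\scr H$ with $|\scr A|>k-\beta\ge\beta L$ has $\beta+1$ members in some $\scr U_\ell$. It spreads first to the normal hubs of block $\ell$, then to all normal hubs, and then to $\scr H$. So the $k$-depth is at most $3$.

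\emph{Counting oracle calls.} In either construction, run the agents' programs on the reference system. Give them the parameters common to all the instances, and stop any agent that attempts more than $J$ oracle calls. Fix all random choices. The hubs call their oracles at no more than $nJ$ points. By Lemma~\ref{le:hide}(b), for all but a fraction $nJ2^{-L}$ of the $\sigma$, all these calls have the same answers in instance $\sigma$. For such $\sigma$, induction on the steps of the execution shows that the normal agents behave exactly as in the reference system.

Distinct points $z_\sigma$ are at least $\sqrt2$ apart. So the output of a fixed hub in the reference system is within $1/2$ of at most one of them. Averaging over $\sigma$ and the random choices, the success probability on some instance is at most $nJ2^{-L}+Q^{-L}$. Since $Q^{-L}\le1/8$, success probability $1/2$ requires $J\ge2^L/(4n)$.
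\done

\section{Concluding Remarks}

When the optimal set has nonempty interior, full resilience needs no more redundancy in dimension $d$ than in dimension one, and at the minimal redundancy it can be achieved in polynomial time. The interior assumption enters \cite{zlvl} as a condition to be relaxed. Theorem~\ref{thm:lower} shows that dropping it changes the complexity from polynomial to exponential. Lemma~\ref{le:shared} explains why, and it also shows how strong the assumption is: together with exact redundancy, it forces the agents to share the boundary of the optimal set.

The algorithm is not meant to be practical. Its polynomial has high degree, mainly because of the size of $\Theta_n$. Valiant's randomized construction \cite{valiant} gives formulas with $O(n^{5.3})$ leaves, which is still large. We have also assumed synchronous rounds, a fixed graph and exact arithmetic. Finally, the factor $\Delta^{O(h)}$ in Theorem~\ref{thm:anon} is not polynomial on graphs of large depth. We do not know whether anonymous agents can achieve polynomial cost on every $(\beta,\beta)$-resilient graph.

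\begin{thebibliography}{99}

\bibitem{nedic} A. Nedi\'c and A. Ozdaglar. Distributed subgradient methods for multi-agent optimization. \emph{IEEE Transactions on Automatic Control}, 54(1), 2009.

\bibitem{lamport} L. Lamport, R. Shostak, and M. Pease. The Byzantine generals problem. \emph{ACM Transactions on Programming Languages and Systems}, 4(3), 1982.

\bibitem{su} L. Su and N. H. Vaidya. Byzantine-resilient multiagent optimization. \emph{IEEE Transactions on Automatic Control}, 66(5), 2021.

\bibitem{sundaram} S. Sundaram and B. Gharesifard. Distributed optimization under adversarial nodes. \emph{IEEE Transactions on Automatic Control}, 64(3), 2019.

\bibitem{kuwa} K. Kuwaranancharoen, L. Xin, and S. Sundaram. Scalable distributed optimization of multi-dimensional functions despite Byzantine adversaries. arXiv:2403.06502, 2024.

\bibitem{gv} N. Gupta and N. H. Vaidya. Resilience in collaborative optimization: Redundant and independent cost functions. arXiv:2003.09675, 2020.

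\bibitem{gdv} N. Gupta, T. T. Doan, and N. H. Vaidya. Byzantine fault-tolerance in decentralized optimization under minimal redundancy. arXiv:2009.14763, 2020.

\bibitem{acc22} J. Zhu, Y. Lin, A. Velasquez, and J. Liu. Resilient constrained consensus over complete graphs via feasibility redundancy. arXiv:2203.14123, 2022.

\bibitem{lv} S. Liu and N. H. Vaidya. Byzantine fault-tolerant distributed set intersection with redundancy. arXiv:2402.08809, 2024.

\bibitem{zhang} S. Zhang, C. Qian, X. Liu, and C. Zou. Toward exact convergence in Byzantine-robust decentralized learning: A statistical identification approach. arXiv:2604.10013, 2026.

\bibitem{zlvl} J. Zhu, Y. Lin, A. Velasquez, and J. Liu. Resilient distributed optimization. arXiv:2209.13095, 2022. Conference version in \emph{American Control Conference}, 2023.

\bibitem{fhw} S. Fiorini, T. Huynh, and S. Weltge. Strengthening convex relaxations of 0/1-sets using Boolean formulas. arXiv:1711.01358, 2017.

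\bibitem{balas} E. Balas. Disjunctive programming: Properties of the convex hull of feasible points. \emph{Discrete Applied Mathematics}, 89, 1998.

\bibitem{hrubes} P. Hrube\v s. On the nonnegative rank of distance matrices. \emph{Information Processing Letters}, 112(11), 2012.

\bibitem{aks} M. Ajtai, J. Koml\'os, and E. Szemer\'edi. Sorting in $c\log n$ parallel steps. \emph{Combinatorica}, 3(1), 1983.

\bibitem{valiant} L. G. Valiant. Short monotone formulae for the majority function. \emph{Journal of Algorithms}, 5(3), 1984.

\bibitem{rock} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{vtl} N. H. Vaidya, L. Tseng, and G. Liang. Iterative approximate Byzantine consensus in arbitrary directed graphs. In \emph{ACM Symposium on Principles of Distributed Computing}, 2012.

\bibitem{koo} C.-Y. Koo. Broadcast in radio networks tolerating Byzantine adversarial behavior. In \emph{ACM Symposium on Principles of Distributed Computing}, 2004.

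\bibitem{dolev} D. Dolev. The Byzantine generals strike again. \emph{Journal of Algorithms}, 3(1), 1982.

\bibitem{gls} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{flm} M. J. Fischer, N. A. Lynch, and M. Merritt. Easy impossibility proofs for distributed consensus problems. \emph{Distributed Computing}, 1(1), 1986.

\bibitem{sybil} J. R. Douceur. The Sybil attack. In \emph{International Workshop on Peer-to-Peer Systems}, 2002.

\end{thebibliography}
\end{document}
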